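\documentclass[preprint,12pt]{elsarticle}

\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\NEG}{\mathsf{NEG}}
\newcommand{\OPT}{\mathsf{OPT}}
\newcommand{\ALG}{\mathsf{ALG}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ex}{\mathbb{E}}

\begin{document}

\begin{frontmatter}

\title{Short Negotiations over Spherical Spin-Glass Utilities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A fixed number of players must agree on $n$ interacting issues. Their private utilities are independent spherical mixed $p$-spin landscapes, of bounded degree and without linear term. We determine exactly, as $n\to\infty$, which utilities they can obtain by negotiating. The rules and the computing power are arbitrary, provided that the number of speeches times the number of bits is $o(n^2)$. The answer is a sum of Crisanti--Sommers energies along an order of speaking. It is approached with $O(n)$ bits when the players take turns to amend a draft selfishly, and for nearly optimal orders this behaviour is an approximate Nash equilibrium. Such negotiations reach the ground state if and only if the ground state energy equals the algorithmic threshold of spin-glass theory. For $m\ge2$ statistically identical players, the best negotiation stops exactly at that threshold when the degree is at most $m+1$. For pure interactions of large degree it stops strictly between the two.
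\end{abstract}

\begin{highlights}
\item We find the exact Pareto frontier of short negotiations over spherical spin-glass utilities.
\item Selfish turn-taking approaches this frontier and is an approximate Nash equilibrium.
\item We characterize when a matchmaker does better than every short negotiation.
\item Two identical cubic players are limited exactly by the algorithmic threshold.
\end{highlights}

\end{frontmatter}

\section{Introduction}

A treaty or a contract settles many issues at once, and the worth of one clause depends on the others. The parties have no time to describe their preferences in full. It is natural to ask how good an agreement they can reach, and by which rules.

Baybusinov, Fenoaltea and Zhang \cite{BFZ} brought this question to statistical mechanics. Their players have independent random preferences and take turns to propose their favourite alternatives, as in fallback bargaining \cite{BK}. On average, the agreement is worse than the ground state that an impartial matchmaker would choose. They also argued informally that this way of proposing is optimal for each player. Since their rules are fixed, their analysis does not say whether the loss comes from those rules or from the shortage of time.

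Their landscape is a Random Energy Model, the large-$p$ limit of the $p$-spin glass \cite{Derrida}. Here we keep $p$ finite, so that similar agreements have similar utilities, and we use the spherical version of the model. We then optimize over all rules with $R$ speeches and $B$ bits, where $RB=o(n^2)$ and $n$ is the number of issues. Theorem~\ref{main} gives the exact set of attainable utilities and shows that selfish turn-taking approaches every point of it. Theorem~\ref{ground} says when the matchmaker is needed.

Negotiation over interacting issues has been studied by simulation \cite{Klein}. Communication lower bounds are known for worst-case optimization \cite{VWW,AK} and for estimating a signal planted in a random tensor \cite{DH}. The closest results concern a single optimizer. Subag \cite{SubagAlg} reached an energy $\ALG$ by small orthogonal steps, and Huang and Sellke \cite{HS1,HS2} proved that Lipschitz algorithms cannot do better. By contrast, our players may search their own landscapes exhaustively, so no stability assumption is available, and the threshold is in general a different one.

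The proofs use the ground state formula of Chen and Sen \cite{CS}. They also borrow three ideas: uniform concentration over many orthogonal replicas \cite{SubagLand}, its recursive use along a tree \cite{HS2}, and the density-restoring partitions of communication complexity \cite{GPW}, which we adapt to the orthogonal group.

Section 2 describes the model, states the main theorem and solves selfish turn-taking. Section 3 shows that other rules cannot do better. Section 4 compares the result with the ground state, and the last section contains our conclusions.

\section{Negotiation Model}

An alternative is a unit vector $x\in\mathbb R^n$, with one coordinate per issue. A \emph{mixture} is a non-zero polynomial $\xi(t)=\sum_{p=2}^Pc_p^2t^p$. A \emph{landscape} with this mixture is
\[
h(x)=n^{-1/2}\sum_{p=2}^Pc_p\langle G^{(p)},x^{\otimes p}\rangle,\qquad \Ex\,h(x)h(y)=\frac{\xi(x\cdot y)}{n},
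\]
where the tensors have independent standard Gaussian entries. There are $m\ge2$ players. Player $j$ knows only his own landscape $h_j$, which he wants to maximize. The landscapes are independent, with mixtures $\xi_j$. The mixtures and $m$ are fixed, and \emph{w.h.p.} means with probability tending to one as $n\to\infty$.

A \emph{protocol} is a sequence of public speeches. The previous speeches determine the next speaker and a prefix-free set of non-empty bit strings. The speaker picks one of them by an arbitrary measurable function of his landscape and of the previous speeches. The complete transcript determines the agreement $x$. Public and private coins are allowed. A sequence of protocols is \emph{short} if it uses at most $R$ speeches and $B$ bits in total, with
\[
RB=o(n^2).
\]
This covers a bounded number of speeches of $o(n^2)$ bits, or $o(\sqrt n)$ proposals of $O(n)$ bits each.

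We single out a simple process. An \emph{agenda} is a finite list $S=(j_t,\delta_t)_{t\le T}$ of players and sizes, with $\delta_t\ge0$ and $\sum_t\delta_t=1$. The draft starts at $x_0=0$. At turn $t$, player $j_t$ adds an \emph{amendment} $d_t$ with $|d_t|^2=\delta_t$, so that $x_t=x_{t-1}+d_t$. Settled points cannot be reopened: $d_t$ must be orthogonal to all previous amendments. The agreement is the unit vector $x=x_T$.

A player is \emph{myopic} if he always chooses $d_t$ to maximize his own utility of $x_t$. He breaks ties by maximizing the inner product with an independent Gaussian vector.

The gain from one amendment will be
\begin{multline}\label{W}
W(s,\beta,\alpha)=\frac12\min_\phi\Big\{[\xi'(s+\beta)-\xi'(s)]\,\phi(0)\\
+\int_0^\alpha\Big(\xi''(s+\beta+r)\phi(r)+\frac1{\phi(r)}\Big)dr\Big\}.
\end{multline}
The minimum is over positive, continuous, concave, non-increasing functions on $[0,\alpha]$, and we set $W(s,\beta,0)=0$. Here $s$ is the squared norm of the draft after the player's previous turn, $\beta$ is the size added by the others since then, and $\alpha$ is the size of his own amendment.

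A \emph{plan} is a finite list $\pi=(\beta_l,\alpha_l)_{l\le L}$ of non-negative pairs. Its value is
\[
U(\pi)=\sum_{l=1}^LW(s_{l-1},\beta_l,\alpha_l),\qquad s_l=\sum_{i\le l}(\beta_i+\alpha_i).
\]
An agenda gives player $j$ a plan $\pi_j(S)$. It has one term for each of his turns, and a last term $(\beta,0)$ for what follows his last turn. We write $U_j(S)=U(\pi_j(S))$, computed with $\xi=\xi_j$, and
\[
\NEG=\sup_S\sum_{j=1}^mU_j(S).
\]

\begin{theorem}\label{main}
Let $\eps>0$.
\begin{enumerate}
\item[(a)] Under any fixed agenda $S$, a myopic player $j$ obtains $h_j(x)\ge U_j(S)-\eps$ w.h.p., whatever strategies the others use. A protocol with at most $T$ speeches and $O(n)$ bits gives this to all players at once.
\item[(b)] Under any short protocol, w.h.p.\ there is an agenda $S$ such that $h_j(x)\le U_j(S)+\eps$ for all $j$.
\item[(c)] Let $S$ be a fixed agenda with $\sum_jU_j(S)\ge\NEG-\gamma$. If all players but $j$ are myopic, then any strategy of $j$ gives $h_j(x)\le U_j(S)+\gamma+\eps$ w.h.p.
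\end{enumerate}
\end{theorem}

Thus the utility vectors that short negotiations can secure, up to an arbitrarily small error, form exactly the closure of
\[
\bigcup_S\{u\in\mathbb R^m:\ u_j\le U_j(S)\text{ for all }j\},
\]
and $\NEG$ is the best total utility. By (a) and (c), myopic play under a nearly optimal agenda is an approximate Nash equilibrium of the amendment game.

\subsection{Value of an Amendment}

In this subsection $h$ is a single landscape with mixture $\xi$. Throughout the paper $n$ is large, and $C$ denotes constants that depend only on the mixtures and on $m$.

We use standard concentration for maxima of Gaussian processes and for Lipschitz functions on $SO(n)$ \cite{Ledoux}. We call $h$ \emph{regular} if $|h|$, $|\nabla h|$ and $\|\nabla^2h\|_{\rm op}$ are at most $C$ on the ball of radius $3$. The usual net bound on the injective norm of a Gaussian tensor shows that this has probability at least $1-e^{-n}$.

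Let $v$ be a unit vector and $x=\sqrt s\,v$. For $d\perp v$ put
\[
h_x(d)=h(x+d)-h(x)-\nabla h(x)\cdot d .
\]
For fixed $x$, this is a landscape on $v^\perp$, up to a factor $\sqrt{1-1/n}$. Its mixture is $\xi_s(t)=\xi(s+t)-\xi(s)-\xi'(s)t$.

By \cite[Theorem 1]{CS}, the maximum over the unit sphere of a landscape with mixture $\nu$ and external field of strength $H$ converges, in probability and in mean, to
\[
\frac12\min_\phi\Big\{H^2\phi(0)+\int_0^1(\nu''\phi+1/\phi)\Big\}.
\]
The minimum is over the same class as in \eqref{W}, and it is attained. Fix a unit vector $e\perp v$. As a function of $w\perp v,e$, the difference $h_x(\sqrt\beta e+\sqrt\alpha w)-h_x(\sqrt\beta e)$ has covariance function $\xi_s(\beta+\alpha t)-\xi_s(\beta)$. Its linear part is an independent field whose squared strength tends to $\alpha\xi_s'(\beta)$. Rescaling $\phi$ gives
\begin{equation}\label{meaning}
\max_{w\perp v,e,\ |w|=1}h_x(\sqrt\beta\,e+\sqrt\alpha\,w)\longrightarrow W(s,\beta,\alpha)
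\end{equation}
in probability and in mean. By regularity, $W$ is continuous on $[0,1]^3$ and the convergence in probability is uniform there.

Multiplying all three arguments of $W$ by $\lambda$ amounts to replacing $\xi(t)$ by $\xi(\lambda t)$. Hence
\begin{equation}\label{scale}
W(\lambda s,\lambda\beta,\lambda\alpha)\ge\lambda^{P/2}W(s,\beta,\alpha)\qquad(0<\lambda\le1).
\end{equation}
We also have
\begin{equation}\label{bounds}
\sqrt{\xi''(s)\,\alpha(\alpha+\beta)}\le W(s,\beta,\alpha)\le\sqrt{\alpha\,[\xi'(s+\beta+\alpha)-\xi'(s)]}.
\end{equation}
The lower bound uses $\xi''\ge\xi''(s)$ and $\phi(0)\ge\phi(r)$, and the upper bound uses a constant $\phi$. They coincide when $\xi$ is quadratic.

We first show that two amendments are never worth more than a single later one.

\begin{lemma}\label{merge}
(i) If $\xi$ is not quadratic and $\alpha>0$, the minimizer for $W(s,0,\alpha)$ is strictly decreasing.

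(ii) For all non-negative arguments,
\begin{equation}\label{mergeeq}
W(s,\beta_1,\alpha_1)+W(s+\beta_1+\alpha_1,\beta_2,\alpha_2)\le W(s,\beta_1+\beta_2,\alpha_1+\alpha_2).
\end{equation}
The inequality is strict if $\beta_1=0$ and $\alpha_1,\beta_2>0$.
\end{lemma}

\begin{proof}
(i) Let $\phi$ be the minimizer and
\[
\Gamma(u)=\int_u^\alpha\Big(\xi_s'(t)-\int_0^t\phi^{-2}\Big)dt .
\]
The optimality conditions \cite[Theorem 2]{CS} state that $\Gamma\ge0$, that $\Gamma'(\alpha)=0$, and that $\Gamma$ vanishes on the support of the measure $-\phi''$.

If $\phi$ is not strictly decreasing, it is constant on a maximal interval $[0,q]$ with $q>0$. The conditions give $\Gamma(q)=\Gamma'(q)=0$. On $[0,q]$ the function $\Gamma'(u)=u/\phi(0)^2-\xi_s'(u)$ is strictly concave and vanishes at both ends, so it is positive inside. Then $\Gamma(0)<0$, a contradiction.

(ii) We may assume $\alpha_1+\alpha_2>0$. Let $\phi$ be the minimizer for the right side, and use its restrictions to $[0,\alpha_1]$ and $[\alpha_1,\alpha_1+\alpha_2]$ on the left. After an integration by parts, the right side exceeds the resulting bound by
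\[
\frac12\int_0^{\alpha_1}[\xi'(s+\beta_1+\beta_2+r)-\xi'(s+\beta_1+r)]\,(-\phi'(r))\,dr\ \ge0 .
\]
If $\beta_1=0$ and $\alpha_1,\beta_2>0$, equality would force $\phi$ to be constant on $[0,\alpha_1]$ and optimal for $W(s,0,\alpha_1)$. This contradicts (i) unless $\xi$ is quadratic. In that case strictness follows from \eqref{bounds} and the Cauchy--Schwarz inequality.
\end{proof}

The draft depends on the landscape, so we need \eqref{meaning} uniformly in $x$. Following \cite{SubagLand}, we average over many orthogonal directions. For orthonormal $v,e_1,\dots,e_k$ put
\[
M_k(v;s,\beta,\alpha)=\max_{w_1,\dots,w_k}\frac1k\sum_{u=1}^kh_{\sqrt s\,v}(\sqrt\beta\,e_u+\sqrt\alpha\,w_u),
\]
where the $2k+1$ vectors $v,e_u,w_u$ must be orthonormal. The mean $\mu_{k,n}(s,\beta,\alpha)$ of $M_k$ depends neither on $v$ nor on the $e_u$.

\begin{lemma}\label{upper}
For every $\eps>0$ and all large $k$ there is $c>0$ with the following property. For fixed $e_1,\dots,e_k$, with probability at least $1-e^{-cn}$, we have $M_k\le W+\eps$ for all $v$ and all $s,\beta,\alpha\in[0,1]$.
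\end{lemma}

\begin{proof}
For regular $h$, the function $M_k$ is $C$-Lipschitz in $(\sqrt s,\sqrt\beta,\sqrt\alpha)$. It is also $C$-Lipschitz in $v$: apply to the $w_u$ the plane rotation that takes $v$ to $v'$. So it suffices to treat a finite grid of parameters and a net of at most $(C/\eps)^n$ vectors $v$.

The $k$ terms of the average are uncorrelated, so its variance is at most $C/(kn)$. Hence $M_k$ deviates from $\mu_{k,n}$ by $\eps/4$ with probability at most $2e^{-\eps^2kn/C}$. For large $k$ this beats the size of the net. Finally, $\limsup_n\mu_{k,n}\le W$ by \eqref{meaning}.
\end{proof}

The next lemma considers a player's answers $y_u$ to many possible moves $\zeta_u$ of the others. The answers have a common part $\bar y$, and the rest is worth at most $W$.

\begin{lemma}\label{branch}
For every $\eps\in(0,1)$ and $k_0\ge1$ there are $K,\eta,c>0$ with the following property. Fix $\zeta_1,\dots,\zeta_K$ with $|\zeta_u\cdot\zeta_{u'}-\mathbf 1_{u=u'}|\le\eta$. With probability at least $1-e^{-cn}$, the following holds for all $\beta\in[0,1]$ and all $y_1,\dots,y_K$ in the unit ball with $|y_u\cdot\zeta_u-\sqrt\beta|\le\eta$.

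There are a point $\bar y$ in the convex hull of the $y_u$, a number $\alpha\in[0,1]$, a set $I$ of at least $k_0$ indices, and orthonormal vectors $v,(e_u,w_u)_{u\in I}$ such that, with $s=|\bar y|^2$,
\begin{gather}
|y_u-\sqrt s\,v-\sqrt\beta\,e_u-\sqrt\alpha\,w_u|\le\eps\qquad(u\in I),\label{geom}\\
\min_{u\in I}h(y_u)\le h(\bar y)+W(s,\beta,\alpha)+\eps .\label{step}
\end{gather}
Here $(e_u)_{u\in I}$ is the Gram--Schmidt orthonormalization of $(\zeta_u)_{u\in I}$. In particular, $|y_u|^2$ is within $3\eps$ of $s+\beta+\alpha$ for $u\in I$.
\end{lemma}

\begin{proof}
Choose $\eps'\ll\eps$, then $k\ge k_0$ large, then $k_1\gg k$, and put $\eta=1/k_1$. If $K$ is large, Ramsey's theorem gives $k_1$ indices on which each of
\[
|y_u|^2,\qquad y_u\cdot y_{u'},\qquad y_u\cdot\zeta_{u'},\qquad\zeta_u\cdot y_{u'}\qquad(u<u')
\]
is constant up to $O(\eta)$. The Gram matrix of these $\zeta_u$ has norm at most $2$, so $\sum_u(y\cdot\zeta_u)^2\le2$ whenever $|y|\le1$. Applying this to the first and to the last $y_u$ shows that the last two constants are $O(k_1^{-1/2})$.

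Let $\bar y$ be the mean of these $y_u$, let $a_u=y_u-\bar y-\sqrt\beta\zeta_u$, and let $I$ consist of $k$ of the indices. Up to errors $O(k_1^{-1/2})$ in the inner products, the vectors $\bar y,(\zeta_u,a_u)_{u\in I}$ are orthogonal and the $a_u$ have a common squared norm $\alpha\in[0,1]$. Apply Gram--Schmidt, starting with the $\zeta_u$. If $\sqrt s$ or $\sqrt\alpha$ is much smaller than $\eps'$, choose the corresponding directions last and arbitrarily. For large $k_1$ this gives \eqref{geom} with $\eps'$ in place of $\eps$, and also $|\bar y-\sqrt s\,v|\le\eps'$.

The mean of the orthogonal vectors $\sqrt\beta e_u+\sqrt\alpha w_u$ has norm at most $\sqrt{2/k}$. For regular $h$ we therefore have
\[
\frac1k\sum_{u\in I}h(y_u)-h(\bar y)\le M_k(v;s,\beta,\alpha)+Ck^{-1/2}+C\eps'.
\]
Lemma~\ref{upper}, applied to each of the $\binom Kk$ possible sets $I$, gives \eqref{step}.
\end{proof}

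Both Lemma~\ref{merge}(ii) and Lemma~\ref{upper} turn out to be sharp.

\begin{lemma}\label{sharp}
(i) For all $s,\beta_1,\beta_2,\alpha\ge0$ there is a splitting $\alpha=\alpha_1+\alpha_2$ with equality in \eqref{mergeeq}.

(ii) For every $\eps>0$, all large $k$ and fixed $e_1,\dots,e_k$, w.h.p.\ $M_k\ge W-\eps$ for all $v$ and all $s,\beta,\alpha\ge0$ with $s+\beta+\alpha\le1$.
\end{lemma}

\begin{proof}
(i) By scaling we may assume $s+\beta_1+\beta_2+\alpha\le1$. Let $g=h_x$ for a fixed $x=\sqrt s\,v$. In $v^\perp$, fix $b$ with $|b|^2=\beta_1$ and orthonormal $\zeta_1,\dots,\zeta_K$ orthogonal to $b$. Let $y_u=b+\sqrt{\beta_2}\zeta_u+a_u$ maximize $g$ over $a_u\perp b,\zeta_u$ with $|a_u|^2=\alpha$. By \eqref{meaning}, $g(y_u)\to W(s,\beta_1+\beta_2,\alpha)$.

Apply Lemma~\ref{branch} to $g$, with $\beta=\beta_2$ and accuracy $\eps'$. Then $\bar y=b+\bar a$, where $\bar a\perp b$ and $\alpha_1:=|\bar a|^2\le\alpha$. By \eqref{meaning}, w.h.p.\ $g(\bar y)\le W(s,\beta_1,\alpha_1)+\eps'$. So \eqref{step} gives, w.h.p.,
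\begin{equation}\label{reverse}
W(s,\beta_1+\beta_2,\alpha)\le W(s,\beta_1,\alpha_1)+W(s+\beta_1+\alpha_1,\beta_2,\alpha_2)+3\eps',
\end{equation}
where $|\alpha_1+\alpha_2-\alpha|\le3\eps'$. Letting $\eps'\to0$ proves (i), by continuity and compactness.

(ii) By the net argument of Lemma~\ref{upper}, it suffices to show that $\liminf_n\mu_{k,n}\ge W$ for fixed $k$ and fixed parameters with $\alpha,\beta>0$. Repeat the proof of (i) with $\beta_1=0$, $\beta_2=\beta$ and $k_0=k$. The strict inequality in Lemma~\ref{merge} and \eqref{reverse} force $\alpha_1$ to be arbitrarily small when $\eps'$ is small.

By \eqref{geom}, $y_u$ is then arbitrarily close to $\sqrt\beta\zeta_u+\sqrt\alpha w_u$ for all $u\in I$. Hence w.h.p.\ some $k$ of the vectors $\zeta_u$ give a value of $M_k$ that is at least $W$ minus an arbitrarily small error. Each of these $\binom Kk$ values concentrates around $\mu_{k,n}$, which proves the claim.
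\end{proof}

\subsection{Negotiation Solution}

\begin{proof}[Proof of Theorem~\ref{main}(a)]
Deleting turns of size zero does not decrease any $U_j$, by Lemma~\ref{merge}. So we assume that there are none. Write $h=h_j$.

Condition on the amendments made up to some time, and let $E$ be their span. Then $h$ is independent of the other players' landscapes and coins, and its law is invariant under the rotations that fix $E$ pointwise. This follows by induction. The other players' moves carry no further information on $h$, and the myopic rule commutes with these rotations.

Consider one term $(\beta,\alpha)$ of $\pi_j(S)$, possibly the last. Let $x$ and $E$ be the draft and the span after the player's previous turn, and let $s=|x|^2$. Because that turn was optimal,
\begin{equation}\label{critical}
\nabla h(x)\in E .
\end{equation}
This also holds at the start, since $\nabla h(0)=0$. The others now add amendments $d_i$ with sum $b$, and the player gains
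\[
\Delta=\max_a h(x+b+a)-h(x),
\]
where $a$ is orthogonal to $E$ and to the $d_i$, and $|a|^2=\alpha$.

Let $O$ be a uniform rotation of $E^\perp$, and define $\Delta(O)$ by replacing each $d_i$ with $Od_i$. By invariance, $\Delta(O)$ has the same law as $\Delta$. For regular $h$ it is a $C$-Lipschitz function of $O$. So for independent rotations $O_1,\dots,O_k$, the values $\Delta(O_u)$ agree up to $o(1)$ w.h.p.

The vectors $O_ub$ are independent and uniform on a sphere of codimension at most $T$. We can couple them so that $O_ub=\sqrt\beta e_u+o(1)$, where $e_1,\dots,e_k$ is a uniform orthonormal frame independent of $h$, $x$ and $E$. Then $x=\sqrt s\,v+o(1)$ for a unit vector $v$ orthogonal to this frame. Let $w_1,\dots,w_k$ attain $M_k(v;s,\beta,\alpha)$.

The squared projections of the orthonormal $w_u$ on $E$ sum to at most $T$. We may sample $O_u$ given $O_ub$ after choosing the $w_u$, so the projection of $w_u$ on the span of the $O_ud_i$ is $o(1)$. The vectors $\sqrt\alpha w_u$ can therefore be made admissible by moving them an average distance $2\sqrt{T/k}+o(1)$. By \eqref{critical} and Lemma~\ref{sharp}(ii), for any $\eps'>0$ and large $k$, w.h.p.
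\[
\frac1k\sum_u\Delta(O_u)\ge M_k-C\sqrt{T/k}-o(1)\ge W(s,\beta,\alpha)-\eps'.
\]
Thus $\Delta\ge W-2\eps'$ w.h.p. Summing over the terms of the plan proves the first claim.

To obtain a protocol, the players use public coins at each turn to rotate uniformly a $\theta$-net of the admissible unit vectors. The speaker names the net point nearest to his myopic direction, which takes $O(n\log(3/\theta))$ bits. Later moves use only the amendments. So we may still condition on the amendments alone, and the invariance is unchanged. Each gain and \eqref{critical} acquire an error of at most $C\theta$, which is harmless for small $\theta$.
\end{proof}

In \eqref{W}, the amendments of the others act as an external field that the speaker can exploit. The first mover has no such field. For example, take $\xi_1=\xi_2=t^2/2$ and two turns of size $1/2$. Then \eqref{bounds} gives $U_1=1/2$ and $U_2=1/\sqrt2$. A first-mover disadvantage was also found in \cite{BFZ}, where it is of lower order.

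\section{Negotiation model with arbitrary rules}

We now show that other rules cannot do better. We first bound what one player can obtain against random amendments. We then combine the bounds of all players into one agenda. Finally, we show that every short protocol looks to each player like such a game.

\subsection{One Player against Chance}

A player may decide part of his amendments before he announces them. To describe this, call $\sum_l\alpha_l$ the \emph{own size} of a plan $\pi$, and define its \emph{delay} by
\[
\tau_\pi(r)=\beta_1+\dots+\beta_l\quad\text{for}\quad\alpha_1+\dots+\alpha_{l-1}<r\le\alpha_1+\dots+\alpha_l .
\]
A plan $\pi'$ \emph{$\eps$-anticipates} $\pi$ if it has the same own size and $\tau_{\pi'}\le\tau_\pi+\eps$. Let $V^\eps(\pi)$ be the supremum of $U(\pi')$ over such plans.

Let $\pi$ have $L\le D$ terms and $s_L=1$. A \emph{$D$-fair play} of $\pi$ is a random process with histories $\mathcal H_0\subset\dots\subset\mathcal H_L$ and subspaces $\{0\}=E_0\subset E_1\subset\cdots$ of dimension at most $D$, which obeys two rules.
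\begin{itemize}
\item At step $l$, either the play is abandoned, or $\mathcal H_l$ determines $E_l$ and two orthogonal vectors $b_l,a_l\in E_l\cap E_{l-1}^\perp$ with $|b_l|^2=\beta_l$ and $|a_l|^2=\alpha_l$.
\item Given $\mathcal H_{l-1}$, the law of $b_l$, restricted to the event that the play continues, is at most $e^{\kappa_l}$ times the uniform law on its sphere in $E_{l-1}^\perp$. Here $\kappa_l\ge0$ is determined by $\mathcal H_{l-1}$, and $\sum_l\kappa_l\le D$.
\end{itemize}
The outcome of a completed play is $x=\sum_l(b_l+a_l)$.

\begin{lemma}\label{chance}
For every $\eps\in(0,1)$ there is $c>0$ such that w.h.p.\ the landscape $h$ has the following property. Every $cn$-fair play of every plan $\pi$, even one chosen with knowledge of $h$, is completed with $h(x)>V^\eps(\pi)+\eps$ with probability at most $e^{-cn}$.
\end{lemma}

\begin{proof}
Take $\eps'\ll\eps$, and let $K,\eta$ be given by Lemma~\ref{branch} with accuracy $\eps'$ and $k_0=1$. Call a $K$-tuple of vectors \emph{good} if the conclusion of that lemma holds for it. By Markov's inequality, w.h.p.\ $h$ is such that $K$ independent $N(0,\mathrm{Id}/n)$ vectors are good with probability at least $1-e^{-c_1n}$, for some $c_1>0$. Also, w.h.p.
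\begin{equation}\label{root}
h(y)\le W(0,0,|y|^2)+\eps'\qquad\text{for all }|y|\le1 .
\end{equation}
Fix such an $h$. The constant $c$ is chosen last.

\emph{Step 1: blocks.} Put the steps with $\beta_1+\dots+\beta_l=0$ in block $0$. Group the other steps according to the interval $((i-1)\eps,i\eps]$ that contains this sum, and number the non-empty groups $1,\dots,Q$. Then $Q\le\lceil1/\eps\rceil$. The block totals form a plan $\bar\pi=(\bar\beta_i,\bar\alpha_i)_{0\le i\le Q}$ with $\tau_{\bar\pi}\le\tau_\pi+\eps$. Let $\bar s_i$ be its total size up to block $i$.

\emph{Step 2: Gaussian moves.} For each step with $\beta_l>0$, add to the history two variables drawn with fresh randomness. The first is the projection $z_l$ of a $N(0,\mathrm{Id}/n)$ vector on $E_{l-1}$. The second is the norm $\varrho_l$ of its projection on $E_{l-1}^\perp$. Put $\hat b_l=b_l/|b_l|$. For either sign, the conditional law of $\varrho_l\hat b_l\pm z_l$ is at most $e^{\kappa_l}N(0,\mathrm{Id}/n)$. For $i\ge1$ define
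\[
\zeta_i^\pm=\sum_{l\in\text{block }i}\sqrt{\beta_l/\bar\beta_i}\;(\varrho_l\hat b_l\pm z_l).
\]
Iterating the bound, the law of $\zeta_i^\pm$ given the history before block $i$ is at most $e^{cn}N(0,\mathrm{Id}/n)$.

Fix $\eta'\ll\eta^2$. If $c$ is small, then outside an event of probability $\frac12e^{-cn}$ a completed play has $|\varrho_l-1|\le\eta'$ and $|\zeta_i^\pm|\le1+\eta'$ for all $l$ and $i$. The $\hat b_l$ are orthonormal, so $(\zeta_i^++\zeta_i^-)/2$ is then within $\eta'$ of the unit vector $\bar\beta_i^{-1/2}\sum_{l\in\text{block }i}b_l$. By the parallelogram law, $\zeta_i^+$ is within $\eta'+2\sqrt{\eta'}$ of that vector. Therefore
\begin{equation}\label{linear}
\big|x\cdot\zeta_i^+-\bar\beta_i^{1/2}\big|\le\eta\qquad(1\le i\le Q).
\end{equation}

\emph{Step 3: promising histories.} Call a play \emph{successful} if it is completed, satisfies \eqref{linear}, and has $h(x)>V^\eps(\pi)+\eps$. If the lemma fails, success has probability at least $\frac12e^{-cn}$.

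Put $\chi=e^{-cn}/(4Q+4)$. A history at the end of block $Q$ is \emph{promising} if it is successful. A history at the end of block $i-1$ is promising if it extends to a promising history at the end of block $i$ with conditional probability at least $\chi$. By backward induction, a non-promising history at block $i$ leads to success with probability at most $(Q-i)\chi$. So some history at the end of block $0$ is promising.

\emph{Step 4: backward induction.} We claim that every promising history at block $i$ admits a point $y$, in the convex hull of the successful outcomes that extend it, with
\begin{equation}\label{induct}
h(y)+\sum_{l=i+1}^Q\big[W(r_{l-1},\bar\beta_l,\alpha_l')+\eps'\big]>V^\eps(\pi)+\eps .
\end{equation}
Here the numbers $r_l\in[\bar s_l,1]$ and $\alpha_l'\in[0,1]$ satisfy $r_i=|y|^2$ and $|r_l-r_{l-1}-\bar\beta_l-\alpha_l'|\le3\eps'$.

For $i=Q$, take $y=x$. Given a promising history at block $i-1$, sample $K$ independent extensions, each conditioned to be promising. The joint law of their vectors $\zeta_i^+$ is at most $(e^{cn}/\chi)^K$ times the Gaussian one. For small $c$ this factor is below $e^{c_1n}$, so some such tuple is good.

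Let $y_1,\dots,y_K$ be the points attached to these extensions. Condition \eqref{linear} is convex in $x$, so each $y_u$ satisfies it with its own $\zeta_i^+$. Lemma~\ref{branch} now gives $\bar y$, and \eqref{step} yields \eqref{induct} at block $i-1$ with $y=\bar y$. All outcomes extending the given history have the same projection on its current subspace, of squared norm $\bar s_{i-1}$. Hence $|\bar y|^2\ge\bar s_{i-1}$, and the claim follows.

\emph{Step 5: the anticipating plan.} Take $i=0$ in the claim. Put $\tilde r_Q=1$ and $\tilde r_{l-1}=\min(r_{l-1},\tilde r_l-\bar\beta_l)$. Then $\tilde r_l\ge\bar s_l$ and $0\le r_l-\tilde r_l\le3Q\eps'$. Let $\pi'$ be the plan with terms $(0,\tilde r_0)$ and $(\bar\beta_l,\tilde r_l-\tilde r_{l-1}-\bar\beta_l)$ for $1\le l\le Q$.

Since $\tilde r_l\ge\bar s_l$, with equality at $l=Q$, we have $\tau_{\pi'}\le\tau_{\bar\pi}$. So $\pi'$ $\eps$-anticipates $\pi$. For small $\eps'$, \eqref{root}, \eqref{induct} and the uniform continuity of $W$ give $U(\pi')>V^\eps(\pi)$, a contradiction.
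\end{proof}

\subsection{A Common Agenda}

Different players may anticipate in different ways. We now show that they lose nothing by announcing their decisions as early as possible.

\begin{lemma}\label{common}
Let $S$ be an agenda and $\eps\in(0,1)$. Suppose that $\pi_j'$ $\eps$-anticipates $\pi_j(S)$ for each $j$. Then there is an agenda $S^*$ such that, with values computed using $\xi_j$,
\[
U(\pi_j')\le U_j(S^*)+C\eps\qquad\text{for all }j.
\]
\end{lemma}

\begin{proof}
We use two operations on a plan. \emph{Merging} consecutive terms does not decrease the value, by Lemma~\ref{merge}. \emph{Splitting} a term at any prescribed point of its $\beta$ preserves the value, by Lemma~\ref{sharp}(i), and does not increase the delay. Appending a term $(\beta,0)$ changes nothing.

First we treat $\eps=0$, for agendas of any total size. We keep the order of speakers of $S$ and choose new sizes turn by turn. We maintain three properties.
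\begin{itemize}
\item Every player has so far received at least as much size in $S^*$ as in $S$.
\item His current plan begins with the terms that $S^*$ has given him so far, and its value is at least $U(\pi_j')$.
\item On the remaining terms, its delay is at most that of $\pi_j(S)$.
\end{itemize}

Let $j$ be the next speaker. Let $F$ and $F^*\ge F$ be the total sizes of the other players so far, in $S$ and in $S^*$. By splitting or appending, arrange that one of his remaining terms has $\beta_1+\dots+\beta_l=F^*$. Merge all remaining terms for which this sum is at most $F^*$. The own size of the merged term is the size of his turn in $S^*$.

Everything that $S$ has given him up to and including this turn has delay at most $F\le F^*$ in $\pi_j(S)$. So he has now received at least as much in $S^*$, and the three properties persist. At the end each plan has used up its own size, so $U_j(S^*)\ge U(\pi_j')$.

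Now let $\eps>0$. By the same operations, make $\pi_j'$ begin with a single term $(\eps,u)$, and replace this term by $(0,\eps+u)$. This does not decrease the value, since $W(0,\eps,u)\le W(0,0,\eps+u)$ by \eqref{meaning}. Let $S^+$ be $S$ preceded by one turn of size $\eps$ for each player. The new plans $0$-anticipate those of $S^+$.

Apply the first case to $S^+$, and divide all sizes by $1+m\eps$. By \eqref{scale}, the resulting agenda has $U_j(S^*)\ge(1+m\eps)^{-P/2}U(\pi_j')$. This suffices, because merging all terms shows that $U_j(S^*)\le W(0,0,1)\le C$.
\end{proof}

\subsection{Negotiation Solution}

\begin{proof}[Proof of Theorem~\ref{main}(b)]
Our bounds will be uniform over deterministic protocols, so we may fix the coins. We may also assume $1\le R\le B$ and $\eps<1$. By rotational invariance, write $h_j(x)=g_j(O_jx)$. Here $g_j$ is a landscape, $O_j$ is uniform on the orthogonal group, and all are independent. Fix regular landscapes $g_j$ with the property in Lemma~\ref{chance}. The private input of player $j$ is now $O_j$.

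\emph{Step 1: extended speeches.} For the analysis, we let the players disclose more than the protocol requires. They keep a public subspace $E$, initially $\{0\}$, with an ordered orthonormal basis. When $j$ speaks, he first discloses the restriction of $O_j$ to $E$. He then sends the prescribed bits. Finally he runs the search described below.

Every disclosure is a function of the public record and of the speaker's matrix. So the matrices remain independent given the record. The conditional law of $O_j$ will always have a bounded density $f$ with respect to the uniform measure on the matrices that agree with his disclosed values.

Put $\kappa=1+\sqrt{B/R}$. Let $v_1,v_2,\dots$ be the normalized non-zero projections on $E^\perp$ of a fixed enumeration of $\mathbb Q^n$. Start with $f_0=f$. Let $p_i$ be the density of the image of $f_{i-1}$ under $O\mapsto Ov_i$, relative to the uniform law on the unit sphere of $(O_jE)^\perp$, and set
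\[
f_i(O)=f_{i-1}(O)\,\mathbf 1\{p_i(Ov_i)\le e^\kappa\}.
\]

If $p_i(O_jv_i)>e^\kappa$ for some $i$, the player discloses the first such $i$ and the vector $O_jv_i$. We call this a \emph{hit}. His new density is $f_{i-1}/p_i(O_jv_i)$, so its supremum drops by a factor of at least $e^\kappa$. The vector $v_i$ is appended to the basis, and the search restarts.

Otherwise he announces that the search is over. This has conditional probability $\rho=\int f_\infty$, where $f_\infty=\lim_if_i$, and his new density is $f_\infty/\rho$. At this moment,
\begin{equation}\label{dense}
\text{the law of $O_jv$ is at most $e^\kappa/\rho$ times the uniform law}
\end{equation}
for each $v=v_i$. By weak continuity, this holds for every unit vector $v\perp E$. Each hit increases $\dim E$, so the restarts end.

After the last speech, if $x\notin E$, the last speaker appends to the basis the normalized component of $x$ orthogonal to $E$, and discloses its image.

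\emph{Step 2: the subspace stays small.} Consider the sum over the players of $\log\|f\|_\infty$, up to the end of the last search. It starts at $0$ and is never negative. It changes as follows.
\begin{itemize}
\item Disclosing $O_j$ on $E$ increases it by at most minus the logarithm of the marginal density of the disclosed value. This has non-positive mean, by Jensen's inequality.
\item The prescribed bits increase it by at most minus the logarithm of their conditional probability. The messages are prefix-free, so the total mean is at most $B$.
\item A hit decreases it by at least $\kappa$.
\item The end of a search increases it by at most $\log(1/\rho)$.
\end{itemize}
Let $N$ be the number of hits and $Z$ the sum of the terms $\log(1/\rho)$. Since $\rho\log(1/\rho)\le1-\rho$, which is the probability of a hit, we have $\Ex Z\le\Ex N$. Thus $0\le B-(\kappa-1)\Ex N$, and
\[
\Ex Z\le\Ex N\le\sqrt{RB},\qquad R\kappa\le2\sqrt{RB}.
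\]
The protocol is short, so we can choose $D=o(n)$ with $D/\sqrt{RB}\to\infty$. Then w.h.p.\ $\dim E\le D$ and $R\kappa+Z\le D$.

\emph{Step 3: guessing the agreement.} A \emph{label} specifies the number of speeches, their speakers, and the number of basis vectors appended in each, with a total $d\le D$. It also specifies a point $\omega$ of an $\eps$-net of the unit sphere of $\mathbb R^d$. The number of labels is at most
\[
R\,m^R\,2^{D+R}(3/\eps)^D=e^{o(n)}.
\]

Fix a label. While the run agrees with it, let $d_t$ be the combination of the basis vectors appended in speech $t$, with the corresponding coordinates of $\omega$ as coefficients. The speakers and the sizes $|d_t|^2$ form an agenda $S$ that depends only on the label.

For player $j$, let $\mathcal H_l$ be the record at the end of his $l$-th extended speech, and let $E_l=O_jE$ at that time. Let $a_l$ be $O_j$ times his own $d_t$. Let $b_l$ be $O_j$ times the sum of the other players' $d_t$ since his previous speech. For the last term of his plan, reveal everything. Abandon the play if the run departs from the label.

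Given $\mathcal H_{l-1}$, the sum of the other players' $d_t$ is independent of $O_j$, and it is orthogonal to the subspace $E$ of that time. So \eqref{dense} bounds the law of $b_l$ with $\kappa_l=\kappa+\log(1/\rho)$. For $l=1$, and whenever $\beta_l=0$, we can take $\kappa_l=0$. We also abandon the play if $\sum_l\kappa_l$ is about to exceed $D$. The result is a $D$-fair play of $\pi_j(S)$, with outcome $O_j\sum_td_t$.

Apply Lemma~\ref{chance} to $g_j$ and take a union bound. W.h.p., for all labels and players, every completed play satisfies
\[
h_j\Big(\sum_td_t\Big)\le V^\eps(\pi_j(S))+\eps .
\]
The agreement $x$ lies in the final $E$. By Step 2, w.h.p.\ some label has all its plays completed and $|x-\sum_td_t|\le\eps$. Regularity and Lemma~\ref{common} then give an agenda $S^*$ with $h_j(x)\le U_j(S^*)+C\eps$ for all $j$. Since $\eps$ is arbitrary, this proves (b).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}(c)]
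Condition on $h_j$ and on the amendments so far. As in the proof of (a), the landscapes of the myopic players are independent, and their laws are invariant under the rotations that fix these amendments. So the sum of their amendments before the next turn of $j$ is uniform on its sphere. Player $j$ therefore faces a $(T+1)$-fair play, with all $\kappa_l=0$.

Lemma~\ref{chance} gives $h_j(x)\le V^{\eps'}(\pi_j(S))+\eps'$ w.h.p. Apply Lemma~\ref{common} with the other players' plans unchanged. This gives
\[
V^{\eps'}(\pi_j(S))+\sum_{i\ne j}U_i(S)\le\NEG+C\eps',
\]
and the claim follows for small $\eps'$.
\end{proof}

\section{Ground State Solution}

A matchmaker who knows all the landscapes maximizes $\sum_jh_j$. This is a landscape with mixture $\Xi=\sum_j\xi_j$, so he obtains
\[
\OPT=\frac12\min_\phi\int_0^1\Big(\Xi''\phi+\frac1\phi\Big).
\]
The algorithmic threshold of the same landscape \cite{SubagAlg,HS1,HS2} is
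\[
\ALG=\int_0^1\sqrt{\Xi''(q)}\,dq .
\]
By the arithmetic--geometric mean inequality, $\ALG=\OPT$ exactly when $(\Xi'')^{-1/2}$ is concave on $(0,1]$. This is the known condition for the absence of an overlap gap \cite{SubagAlg}.

\begin{theorem}\label{ground}
For every $m\ge2$ and all mixtures $\xi_1,\dots,\xi_m$:
\begin{enumerate}
\item[(a)] $\ALG\le\NEG\le\OPT$.
\item[(b)] $\NEG=\OPT$ if and only if $\ALG=\OPT$.
\item[(c)] If $\xi_j=\Xi/m$ for all $j$ and $\deg\Xi\le m+1$, then $\NEG=\ALG$.
\item[(d)] If $\xi_j=t^p/m$ for all $j$ and $p$ is large enough in terms of $m$, then $\ALG<\NEG<\OPT$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Cut $[0,1]$ into $K$ cycles of length $1/K$. In the cycle ending at $q$, let the players speak in a fixed order, with sizes $\xi_j''(q)/(K\Xi''(q))$. For $q$ bounded away from $0$, each turn has $\alpha+\beta=(1+o(1))/K$ as $K\to\infty$. By the lower bound in \eqref{bounds}, the cycle yields at least
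\[
(1-o(1))\sum_j\frac{\xi_j''(q)}{K\sqrt{\Xi''(q)}}=(1-o(1))\frac{\sqrt{\Xi''(q)}}K .
\]
Hence $\NEG\ge\ALG$.

For the upper bounds we may delete turns of size zero. Put $q_t=\delta_1+\dots+\delta_t$ and $I_t=(q_{t-1},q_t]$. Let $\phi$ be positive and non-increasing on $(0,1]$, and continuous and concave on each $I_t$. Use its restrictions in \eqref{W}. For $r\in I_t$ and $j\ne j_t$, the coefficient of $\xi_j''(r)$ is the value of $\phi$ at the start of the next turn of $j$, or zero if there is none. This is at most $\phi(q_t)$. Therefore
\begin{multline}\label{loss}
\sum_jU_j(S)\le\frac12\int_0^1\Big(\Xi''\phi+\frac1\phi\Big)\\
-\frac12\sum_t\int_{I_t}(\Xi-\xi_{j_t})''(r)\,[\phi(r)-\phi(q_t)]\,dr .
\end{multline}
Taking the minimizer for $\OPT$ gives $\NEG\le\OPT$.

(b) One direction follows from (a). For the other, suppose that $\NEG=\OPT$. If $\Xi$ is quadratic, then $\ALG=\OPT$ already. Otherwise the minimizer for $\OPT$ is strictly decreasing, by Lemma~\ref{merge}(i). Since $m\ge2$, we also have $(\Xi-\xi_j)''>0$ on $(0,1]$.

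By compactness, a turn of size at least $\delta$ then contributes to the last sum in \eqref{loss} an amount bounded below in terms of $\delta$. So along any maximizing sequence of agendas, $\max_t\delta_t\to0$. Now use \eqref{loss} with $\phi=\Xi''(q_t)^{-1/2}$ on $I_t$. We obtain
\[
\sum_jU_j(S)\le\sum_t\delta_t\sqrt{\Xi''(q_t)}\longrightarrow\ALG .
\]
Hence $\OPT\le\ALG$.

(c) Put $\sigma=\sqrt{\Xi''}$. Consider a turn on $[q,q+\delta]$ by a player whose previous turn ended at $s$, with $s=0$ for his first turn. We show that
\begin{equation}\label{turn}
W(s,q-s,\delta)\le\frac1{2m}\int_s^{q+\delta}\sigma+\frac12\int_q^{q+\delta}\sigma .
\end{equation}
The intervals $[s,q+\delta]$ of one player do not overlap. So summing \eqref{turn} over all turns gives $\NEG\le\ALG$.

Write $\Xi''(q+\delta r)=\sum_{k=0}^{m-1}F_kr^k$, where $F_k\ge0$. Let $\bar\sigma$ and $\bar F=F_0+A$ be the means of $\sigma$ and $\sigma^2$ on $[q,q+\delta]$. Take $\phi=1/\lambda$ in \eqref{W}, with $\lambda\ge\sqrt{F_0}$. Then $\sigma^2/\lambda\le\sigma$ on $[s,q]$, so \eqref{turn} follows if
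\begin{equation}\label{need}
\lambda+\frac{\bar F}{m\lambda}\le\frac{m+1}m\,\bar\sigma .
\end{equation}
The triangle inequality for the integral of the vector $(\sqrt{F_k}\,r^{k/2})_k$ gives
\begin{equation}\label{mink}
\bar\sigma^2\ge\sum_{k=0}^{m-1}\frac{4F_k}{(k+2)^2}\ge F_0+\frac{4m}{(m+1)^2}A .
\end{equation}
In the last step we used $A=\sum_{k\ge1}F_k/(k+1)$ and $k+1\le m$.

If $\bar F\ge mF_0$, take $\lambda=\sqrt{\bar F/m}$. Then \eqref{need} reads $\bar\sigma^2\ge4m\bar F/(m+1)^2$, which follows from \eqref{mink}. Otherwise $A<(m-1)F_0$, and we take $\lambda=\sqrt{F_0}$. Then \eqref{need} reads
\[
\bar\sigma^2\ge F_0+\frac{2(m+1)+A/F_0}{(m+1)^2}\,A .
\]
This also follows from \eqref{mink}, because the numerator is at most $3m+1\le4m$.

(d) Here $\ALG=2\sqrt{(p-1)/p}<2$. The agenda with a single turn gives $\NEG\ge\OPT/\sqrt m$. By \cite[Proposition 3]{CS}, $\OPT=(p+z)/\sqrt{p(1+z)}$, where $z>0$ solves
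\[
\frac1p=\frac{1+z}{z^2}\log(1+z)-\frac1z .
\]
As $p\to\infty$ we have $z\sim p\log p$, so $\OPT\sim\sqrt{\log p}$. Thus $\NEG>\ALG$ for large $p$, and $\NEG<\OPT$ by (b).
\end{proof}

For two players with $\xi_1=\xi_2=t^3/2$, the matchmaker obtains $\OPT\approx1.657$, while the supremum over short negotiations is exactly $2\sqrt{2/3}\approx1.633$. Each player can find his own ground state. Yet together they do no better than a polynomial-time algorithm that sees both landscapes.

The condition $RB=o(n^2)$ cannot be relaxed to $O(n^2)$ in general. Take $\xi_1=t^2$ and $\xi_2=t^3$. Then $(2+6t)^{-1/2}$ is not concave, so $\NEG<\OPT$. However, the first player can describe his quadratic form to any fixed accuracy in operator norm with $O(n^2)$ bits. The second can then name an approximate ground state of the sum.

\section{Conclusion}

We determined what a fixed number of players with independent spherical spin-glass utilities can obtain in a short negotiation. In this setting, two messages of \cite{BFZ} hold in a strong form. Selfish turn-taking, with a suitable agenda, is nearly optimal among all short protocols and is an approximate equilibrium. And whenever $\ALG<\OPT$, no choice of rules for a short negotiation removes the advantage of the matchmaker.

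The theorems measure communication only, and a large myopic amendment may be hard to compute. Our proofs rely on rotational symmetry, so they do not cover binary issues. They also leave open whether $B=o(n^2)$ suffices without a bound on the number of speeches, and which agendas are best when $\ALG<\NEG<\OPT$.

\begin{thebibliography}{99}

\bibitem{BFZ} I.~B. Baybusinov, E.~M. Fenoaltea, Y.-C. Zhang, Negotiation problem, arXiv:2201.12619 (2022).

\bibitem{BK} S.~J. Brams, D.~M. Kilgour, Fallback bargaining, Group Decision and Negotiation 10 (2001) 287--316.

\bibitem{Derrida} B. Derrida, Random-energy model: an exactly solvable model of disordered systems, Phys. Rev. B 24 (1981) 2613--2626.

\bibitem{Klein} M. Klein, P. Faratin, H. Sayama, Y. Bar-Yam, Negotiating complex contracts, Group Decision and Negotiation 12 (2003) 111--125.

\bibitem{VWW} S.~S. Vempala, R. Wang, D.~P. Woodruff, The communication complexity of optimization, arXiv:1906.05832.

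\bibitem{AK} D. Alistarh, J.~H. Korhonen, Towards tight communication lower bounds for distributed optimisation, arXiv:2010.08222.

\bibitem{DH} R. Dudeja, D. Hsu, Statistical-computational trade-offs in tensor PCA and related problems via communication complexity, arXiv:2204.07526.

\bibitem{SubagAlg} E. Subag, Following the ground states of full-RSB spherical spin glasses, Comm. Pure Appl. Math. 74 (2021) 1021--1044.

\bibitem{HS1} B. Huang, M. Sellke, Tight Lipschitz hardness for optimizing mean field spin glasses, arXiv:2110.07847.

\bibitem{HS2} B. Huang, M. Sellke, Algorithmic threshold for multi-species spherical spin glasses, arXiv:2303.12172.

\bibitem{CS} W.-K. Chen, A. Sen, Parisi formula, disorder chaos and fluctuation for the ground state energy in the spherical mixed $p$-spin models, Comm. Math. Phys. 350 (2017) 129--173, arXiv:1512.08492.

\bibitem{SubagLand} E. Subag, Free energy landscapes in spherical spin glasses, arXiv:1804.10576.

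\bibitem{GPW} M. G\"o\"os, T. Pitassi, T. Watson, Query-to-communication lifting for BPP, in: Proc. 58th IEEE Symposium on Foundations of Computer Science, 2017.

\bibitem{Ledoux} M. Ledoux, The Concentration of Measure Phenomenon, American Mathematical Society, 2001.

\end{thebibliography}

\end{document}
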